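# An Order-Optimal Observer for All Concentrations and Crossover Fluxes in a Lumped Redox Flow Battery Model with One Voltage Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies a lumped redox flow battery model in which each of $n$ reacting species has its own unknown crossover flux, and the cell voltage is the only output. The fluxes are $C^r$ functions of time and concentrations, of size $M$. The flow rate is known and smooth, and the voltage error $\delta$ is small relative to $M$. If the species keep a known strict order of concentration, a bounded pulsed current and a finite-dimensional observer recover all concentrations with error $O(M(\delta/M)^{\vartheta^{n-1}})$ and all fluxes with error $O(M(\delta/M)^{\vartheta^{n}})$, where $\vartheta=r/(r+1)$. No estimator improves either worst-case order, under any deterministic bounded current that keeps the battery inside its operating range. For a four-species battery with Lipschitz fluxes and noise-free voltage, irregular modulation of the current and of both pumps determines every concentration and flux exactly, without the ordering assumption. A self-discharge experiment never does.

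## I. Introduction

Different species cross the separator of a redox flow battery (RFB) at different rates, so the two electrolytes drift apart and capacity is lost [1], [2]. One state of charge cannot describe this process. An all-vanadium cell has four vanadium species, each with its own net flux, but it usually provides only one voltage.

Model-based estimators make up for this shortage with further sensors or assumptions. Yu et al. [3] track the vanadium content of each half-cell from three voltages, and Clemente et al. [4] base a sliding-mode observer on a prescribed concentration model. Ascencio et al. [5], [6] dispense with the transport law and estimate crossover as an unknown function, with ultimately bounded error. They rely on the symmetry of a disproportionation chemistry, which leaves one unknown flux for one output. Indeed, the matrix equality $PE=C^\top F$ in [5] allows no more independent unknown fluxes than outputs. The same count restricts linear unknown-input observers in general [7].

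In a nonlinear system, a known input can supply the missing information. Martinelli [8] gives a local observability test for analytic unknown inputs. Signal injection produces the derivative of the output along the input vector field as a virtual measurement [9], [10], and higher-order averaging produces further ones [11]. In rough path theory, an irregular input separates its own coefficient from the drift, and this separation can be iterated [12], [13]. These ideas are used below. Sharp noise exponents are known for differentiation [14] and for sampled systems with known dynamics [15]. These works do not, however, determine the accuracy attainable when the drift is unknown in every direction and the input amplitude is limited.

This paper determines that accuracy. The setting is a single-input, single-output system of order $n$ whose output and first $n-1$ derivatives along the input field form coordinates. For an unknown drift of smoothness $r$ and size $M$, and noise $\delta\ll M$, an explicit observer attains

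$$
\text{state error}\lesssim M\Big(\frac{\delta}{M}\Big)^{(\frac r{r+1})^{n-1}},\qquad 
\text{drift error}\lesssim M\Big(\frac{\delta}{M}\Big)^{(\frac r{r+1})^{n}}
$$

(Theorem 1). When the input field is constant, as Faraday's law makes it, a multiscale construction gives matching lower bounds against bounded inputs (Theorem 2). The Nernst equation provides the required coordinates for every stoichiometry, so the results apply to RFBs whose species keep a known order (Theorem 3). Balanced electrolytes are handled through symmetric functions of the concentrations. In the noise-free four-species case, the pumps can also tell the two sides of the cell apart (Theorem 4).

### A. Notation

The Euclidean norm is $|\cdot|$, the identity matrix is $\mathrm{Id}$, and $L_g\phi=D\phi\,g$. Integers $n,r\ge1$ and a bound $\bar M$ are fixed, and $0<\delta<M\le\bar M$. For $j=0,\dots,n$, let

$$
\rho=\frac\delta M,\qquad \vartheta=\frac r{r+1},\qquad \tau_j=\rho^{\vartheta^j/r},\qquad \varepsilon_j=M\tau_j^r=M\rho^{\vartheta^j}.
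$$

Both sequences increase with $j$, and $\tau_{j-1}/\tau_j\to0$ as $\rho\to0$. Moreover,

$$
\varepsilon_0=\delta,\qquad \tau_{j-1}^r=\tau_j^{r+1},\qquad \varepsilon_{j-1}=\tau_j\varepsilon_j=M\tau_j^{r+1}. \tag{1}
$$

The positive constants $c$, $C$ and $\rho_*$ may change from line to line. They depend on the fixed model and design data, but never on $M$, $\delta$, time or the unknown signals.

## II. Modeling RFBs with Several Unknown Fluxes

### A. Isothermal Lumped Parameter Model

Let $n$ species take part in the cell reaction, with stoichiometric coefficients $\nu_j\ne0$ per electron. The *products* of charging have $\nu_j>0$ and the *reactants* have $\nu_j<0$. Let $x_j>0$ be the amount of species $j$ in the reactor multiplied by $\mathcal F/|\nu_j|$, where $\mathcal F$ is Faraday's constant. Thus $x_j$ is a scaled concentration. Let $x_{\mathrm{res},j}$ be the reservoir concentration on the same scale. With perfect mixing,

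$$
\dot x=a(t)(x_{\rm res}-x)+gI-J,\qquad \dot x_{\rm res}=b(t)(x-x_{\rm res}), \tag{2}
$$

$$
V_{\rm out}=h(x)+V_R,\qquad h(x)=E^0+\frac{\mathcal{RT}}{\mathcal F}\sum_{j=1}^n\nu_j\ln x_j . \tag{3}
$$

Here $g_j=\operatorname{sgn}\nu_j$, $I$ is the charging current, and $J\in\mathbb R^n$ collects the net losses from crossover and its side reactions. The rates are $a=Q/V_{\rm cell}$ and $b=Q/V_{\rm res}$, with $Q$ the flow rate and $V_{\rm cell}$ the pore volume.

The function $h$ is known. The overpotential $V_R$ is an unknown signal which, as in [5], vanishes whenever $I=0$. After a linear change of variables, the model of [5] has the form (2) with $n=1$ and a strictly increasing $h$.

### B. General Model

The analysis is carried out for

$$
\dot x=g(x)u+d(t),\qquad y=h(x)+w, \tag{4}
$$

where $u$ is a known scalar input, $d$ is an unknown drift and $w$ is the measurement error. Put $\phi_i=L_g^ih$ and $\mathcal O=(\phi_0,\dots,\phi_{n-1})$.

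A smooth function of the state is not smooth in time under a pulsed input. Regularity is therefore measured relative to $u$, as for the controlled paths of [16]. For a signal $s$, let $\|s\|_0=\operatorname{ess\,sup}|s|$. For locally absolutely continuous $s$, let

$$
\|s\|_k=\inf\big\{\max(\|s\|_0,\|s_0\|_{k-1},\|s_1\|_{k-1}) : \dot s=s_0+us_1\big\}.
$$

**Property 1.** These norms increase with $k$, and $\|ss'\|_k\le C\|s\|_k\|s'\|_k$. If $\|s\|_k\le C$, and $F(t,s)$ and its derivatives up to order $k$ are bounded by $M$, then $\|F(\cdot,s)\|_k\le CM$.

Each assertion follows by induction on $k$, using the product rule and $\frac{d}{dt}F=(\partial_tF+D_sF\,s_0)+u\,D_sF\,s_1$.

**Condition 1.** The state remains in a compact set $K$, near which $g$ and $h$ are smooth. Also $|u|\le\bar u$ and $|w|\le\delta$.

**Condition 2.** The drift satisfies $\|d\|_r\le M$.

**Condition 3.** On $K$, the map $\mathcal O$ is injective and $D\mathcal O$ is invertible.

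By compactness, Condition 3 makes $\mathcal O^{-1}$ Lipschitz on $\mathcal O(K)$. For the battery, Condition 2 is replaced by the following one.

**Condition 4.** The flow rate is known, bounded away from zero, and bounded together with its first $r$ derivatives. The flux is $J=f(t,x,x_{\rm res})$, where the unknown $C^r$ function $f$ and its derivatives up to order $r$ are bounded by $M$. Initially, $|x_{\rm res}(0)-x(0)|\le M$.

**Lemma 1.** *Let (2) satisfy Condition 4, with $I$ bounded and $x(t)\in K$. Define $p$ by $\dot p=I-(a+b)p$, $p(0)=0$. Then $\dot x=gu+d$, where*

$$
u=I-ap,\qquad d=a(x_{\rm res}-x+gp)-J,\qquad \|d\|_r\le CM. \tag{5}
$$

*Proof.* Let $\Delta=x_{\rm res}-x+gp$. Substitution gives

$$
\dot x=gu+d,\qquad d=a\Delta-J,\qquad \dot\Delta=-(a+b)\Delta+J.
$$

Hence $\|\Delta\|_0\le CM$, and $x_{\rm res}$ is bounded. Suppose that $\|x\|_k,\|x_{\rm res}\|_k\le C$ and $\|\Delta\|_k\le CM$ for some $k\le r$. Property 1 gives $\|J\|_k,\|d\|_k\le CM$. The equations for $x$, $x_{\rm res}$ and $\Delta$ then give the hypothesis for $k+1$. ∎

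### C. Observability of the Nernst Output

Define the polynomials

$$
P(q)=\prod_{\nu_j>0}(x_j+q),\qquad R(q)=\prod_{\nu_j<0}(x_j-q),
$$

and let $\sigma(x)\in\mathbb R^n$ list their non-leading coefficients. Up to sign, these are the elementary symmetric functions of the products and of the reactants.

**Lemma 2.** *Let $h$ be given by (3), and let $K\subset(0,\infty)^n$ be compact.*

*(a) If the products keep a fixed strict order on $K$, and so do the reactants, then Condition 3 holds.*

*(b) If all $|\nu_j|$ are equal, then $\sigma(x)$ obeys a system of the form (4), with drift $D\sigma(x)d$. This system satisfies Condition 3 on $\sigma(K)$, with no ordering assumption.*

*Proof.* (a) Let $\lambda_j=g_j/x_j$, and number the species so that $\lambda_1<\dots<\lambda_n$ on $K$. Since $L_g\lambda_j=-\lambda_j^2$,

$$
\frac{\partial\phi_i}{\partial x_j}=\frac{\mathcal{RT}}{\mathcal F}(-1)^i\,i!\,|\nu_j|\lambda_j^{i+1}.
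$$

Thus $D\mathcal O$ is a nonsingular Vandermonde matrix, up to nonzero row and column factors.

Injectivity follows from the classical sign-change argument for moment problems. Suppose that $\mathcal O(x)=\mathcal O(x')$ with $x\ne x'$. Integrating the last formula in each variable gives

$$
\sum_j|\nu_j|\int_{\lambda_j}^{\lambda_j'}\psi(\lambda)\frac{d\lambda}{|\lambda|}=0 \tag{6}
$$

for every polynomial $\psi$ of degree at most $n-1$.

Discard the indices with $\lambda_j=\lambda_j'$. Both endpoints of the remaining intervals increase with $j$. Two consecutive intervals of opposite orientation have disjoint interiors, because $\lambda$ and $\lambda'$ are ordered in the same way. Place one simple root of $\psi$ between each such pair. At most $n-1$ roots are used, and a suitable overall sign makes every remaining integral in (6) positive. This is a contradiction.

(b) Moving $x$ along $g$ translates the argument of $P$ and $R$, so $D\sigma(x)g$ is an affine function of $\sigma$. The map $\mathcal O$ lists the derivatives of orders $0,\dots,n-1$, at $q=0$, of

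$$
E^0+|\nu_1|\frac{\mathcal{RT}}{\mathcal F}\ln\frac{P(q)}{R(q)}.
$$

It is smooth in $\sigma$ near $\sigma(K)$. The roots of $P$ are negative and those of $R$ are positive, so $P$ and $R$ are coprime.

If $(P,R)$ and $(P_1,R_1)$ give the same $\mathcal O$, then $PR_1-P_1R$ vanishes to order $n$ at zero. Its leading terms cancel, so it has degree at most $n-1$ and is zero. Coprimality gives $P=P_1$ and $R=R_1$.

Likewise, a variation $(\tilde P,\tilde R)$ in the kernel of $D\mathcal O$ satisfies $\tilde PR=P\tilde R$. Since $\deg\tilde P<\deg P$ and $\deg\tilde R<\deg R$, the variation is zero. ∎

## III. Observer Design

On a window of length $\tau$, the response of $y$ to the input reveals $\phi_1(x)$ with an error of order $\delta/\tau+M\tau^r$. The best window is $\tau_1$, and it gives the error $\varepsilon_1$. The design treats this estimate as a new noisy output and repeats the operation on the longer windows $\tau_2,\dots,\tau_n$.

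### A. Probing Current

Fix a continuous, $1$-periodic function $v$ of zero mean that is Lipschitz on no interval. One example is any nonzero multiple of

$$
W_\alpha(t)=\sum_{l\ge0}2^{-\alpha l}\cos(2^{l+1}\pi t),\qquad 0<\alpha<1,
$$

which is $\alpha$-Hölder and has no larger Hölder exponent on any interval [17]. Let $I_0$ be the load, with fixed bounds on its size and Lipschitz constant. For $l=0,1,\dots$, set

$$
G(t)=I_0(t)+\sum_{j=1}^nv(t/\tau_j),\qquad 
I(t)=\begin{cases}2G(l\tau_0),& l\le t/\tau_0<l+\frac12,\\ 0,& l+\frac12\le t/\tau_0<l+1.\end{cases} \tag{7}
$$

This is an ordinary pulse train, with amplitude bounded independently of $\rho$. Let $\chi$ be the indicator of the second half of each period. The output is used only when $\chi=1$, so no model of $V_R$ is needed.

In (4), take $u=I+u_0$, where $u_0$ is a known signal with fixed bounds on its size and Lipschitz constant. For the battery, $u_0=-ap$.

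### B. Multiscale Observer

Vectors are indexed by the words $\omega$ in the letters $0,1$ of length $|\omega|\le r$, including the empty word $\emptyset$. The unit vectors are $e_\omega$, and $1^i$ is the word of $i$ ones. Define

$$
(A(u)z)_\omega=\begin{cases}z_{\omega0}+uz_{\omega1},&|\omega|<r,\\0,&|\omega|=r,\end{cases}\qquad \Lambda_j=\operatorname{diag}(\tau_j^{|\omega|}).
$$

The observer has stages $j=1,\dots,n$:

$$
\begin{aligned}
\dot\zeta^j&=A(u)\zeta^j+u\,\phi_{j+r}(\hat x)\,e_{1^r}+\frac{\chi}{\tau_j}\Lambda_j^{-1}S_j^{-1}e_\emptyset\,(y_j-\zeta^j_\emptyset),\\
\tau_j\dot S_j&=-S_j-A(u)^\top S_j-S_jA(u)+\chi\,e_\emptyset e_\emptyset^\top .
\end{aligned} \tag{8}
$$

The stage measurements are $y_1=y$ and $y_{j+1}=\zeta_1^j$. The initial values are $\zeta^j(0)=0$ and $S_j(0)=\mathrm{Id}$. The estimates are

$$
\hat x=\mathcal O^{-1}(\zeta^1_\emptyset,\zeta_1^1,\dots,\zeta_1^{n-1}),\qquad 
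\hat d=[D\mathcal O]^{-1}(\hat x)\,(\zeta_0^1,\dots,\zeta_0^n)^\top. \tag{9}
$$

In (8) and (9), the maps $\mathcal O^{-1}$, $\phi_i$ and $[D\mathcal O]^{-1}$ stand for bounded, globally Lipschitz extensions from $\mathcal O(K)$ or $K$.

Each stage uses the Kalman-like gain of [18]. Cascades of observer blocks also appear in [19]. Here the blocks run on the separated time scales (1).

### C. Observer Estimation Error

**Property 2.** Under Conditions 1 and 2, there are signals $z^j_\omega$, $|\omega|\le r+1$, such that

$$
\dot z^j_\omega=z^j_{\omega0}+uz^j_{\omega1}\quad(|\omega|\le r),\qquad z^j_{1^i}=\phi_{j-1+i}(x),\qquad z^j_{1^i0}=D\phi_{j-1+i}(x)\,d .
$$

Moreover, $|z^j_\omega|\le CM$ whenever $\omega$ contains a zero.

Indeed, induction on (4) gives $\|x\|_r\le C$, and Property 1 then gives $\|D\phi_i(x)d\|_r\le CM$. The remaining signals are supplied by the definition of this norm.

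Introduce the scaled errors

$$
\eta^j_\omega=\tau_j^{|\omega|-r-1}(z^j_\omega-\zeta^j_\omega),\qquad \mu_j=\tau_j^{-r-1}(y_j-z^j_\emptyset).
$$

Subtracting (8) from the equations of Property 2 gives

$$
\tau_j\dot\eta^j=A(u)\eta^j-\chi S_j^{-1}e_\emptyset(\eta^j_\emptyset+\mu_j)+N_j,\qquad |N_j|\le C(M+|x-\hat x|). \tag{10}
$$

The remainder $N_j$ comes from the words of length $r$. By (1),

$$
|\mu_1|\le M,\qquad \mu_{j+1}=-\eta^j_1,\qquad |x-\hat x|\le C\tau_{n-1}^r\max_i|\eta^i|. \tag{11}
$$

### D. Observer Gain and Convergence

**Lemma 3.** *For the input of Section III-A and $\rho\le\rho_*$, one has $c\,\mathrm{Id}\preceq S_j(t)\preceq C\,\mathrm{Id}$ for all $j$ and $t\ge0$.*

*Proof.* Let $\Phi(s,t)$ be the transition matrix of $\tau_j\dot z=A(u)z$. Any product of $r+1$ matrices $A(\cdot)$ is zero, so $|\Phi(s,t)|\le C(1+|t-s|/\tau_j)^r$. From (8),

$$
z^\top S_j(t)z=e^{-t/\tau_j}|\Phi(0,t)z|^2+\int_0^te^{-(t-s)/\tau_j}\chi(s)\,|e_\emptyset^\top\Phi(s,t)z|^2\frac{ds}{\tau_j}.
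$$

This gives the upper bound. The first term gives the lower bound for $t\le\tau_j$.

Suppose the lower bound fails for $t\ge\tau_j$. Then, for some fixed $j$, there is a sequence of inputs, times $t$ and unit vectors $z$, with $\rho\to0$, along which

$$
\int_{-1}^0\chi(t+\tau_js)\,|e_\emptyset^\top\Phi(t+\tau_js,t)z|^2\,ds\to0. \tag{12}
$$

Regard all signals as functions of $s\in[-1,0]$, and pass to a subsequence. Since $\tau_0/\tau_1\to0$ and $v$ is uniformly continuous, $\chi\to\frac12$ and $I-G\to0$ in the weak-star sense. The terms of $G$ with index $i<j$ also tend weak-star to zero. The terms with $i>j$, and the signals $I_0$ and $u_0$, tend uniformly to constants. Hence $u$ tends weak-star to $U(s)=v(s+s_0)+\text{const}$.

The curves $\Phi(t+\tau_js,t)z$ are uniformly bounded and Lipschitz. Along a further subsequence they converge uniformly to a solution of $dz/ds=A(U)z$ with $|z(0)|=1$. By (12), $z_\emptyset\equiv0$.

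If $z_\omega\equiv0$ and $|\omega|<r$, then $z_{\omega0}+Uz_{\omega1}\equiv0$. Near any point where $z_{\omega1}\ne0$, this would make $U$ Lipschitz. Therefore $z_{\omega1}\equiv z_{\omega0}\equiv0$. Induction gives $z\equiv0$, a contradiction. ∎

**Theorem 1.** *Let (4) satisfy Conditions 1–3, with the input of Section III-A. If $\rho\le\rho_*$, the observer (8)–(9) satisfies*

$$
|\hat x(t)-x(t)|\le C\varepsilon_{n-1},\qquad |\hat d(t)-d(t)|\le C\varepsilon_n
$$

*for all $t\ge16\,\tau_n\ln(1/\delta)$.*

*Proof.* By Lemma 3, the equations for $\zeta$ are globally Lipschitz, so their solution exists for all time. Let $V_j=\eta^{j\top}S_j\eta^j$. Along (10),

$$
\begin{aligned}
\tau_j\dot V_j&=-V_j-\chi\big((\eta^j_\emptyset)^2+2\eta^j_\emptyset\mu_j\big)+2\eta^{j\top}S_jN_j\\
&\le-\tfrac12V_j+\mu_j^2+2N_j^\top S_jN_j .
\end{aligned}
$$

Put $V_0=0$. Lemma 3 and (11) give a constant $C_1\ge1$ such that

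$$
\tau_j\dot V_j\le-\tfrac12V_j+C_1V_{j-1}+C_1M^2+C_1\tau_{n-1}^{2r}\max_iV_i .
$$

Let $\gamma=1/(8C_1)$ and $V=\max_j\gamma^jV_j$. Reduce $\rho_*$ until $C_1\gamma^{-n}\tau_{n-1}^{2r}\le\frac18$. At almost every time, an index $j$ attaining the maximum gives

$$
\tau_j\dot V\le-\tfrac14V+C_1M^2 .
$$

Thus $\dot V\le-V/(8\tau_n)$ whenever $V\ge8C_1M^2$. Since $V(0)\le C\tau_1^{-2r-2}=C\rho^{-2}$,

$$
V(t)\le\max\{8C_1M^2,\;C\rho^{-2}e^{-t/(8\tau_n)}\}.
$$

It follows that $|\eta^j|\le CM$ after the stated time, and (11) gives the state bound.

Finally, $(z_0^1,\dots,z_0^n)^\top=D\mathcal O(x)d$ and $|z^j_0-\zeta^j_0|=\tau_j^r|\eta_0^j|\le C\varepsilon_n$. Together with (9) and the state bound, this gives the drift bound. ∎

## IV. Optimality of the Error Bounds

Theorem 1 loses a factor $\vartheta$ in the exponent at each stage. The next result shows that every one of these losses is unavoidable.

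**Theorem 2.** *Let $g$ be constant, let $D\mathcal O$ be invertible on $K$, and let $K_0$ be a compact subset of the interior of $K$. Let $x(t)\in K_0$ solve $\dot x=gu+\bar d$ on $[0,T)$, $T\le\infty$, where $u$ is measurable, $|u|\le\bar u$, and $\bar d$ is a constant with $|\bar d|\le\bar M$.*

*If $\rho\le\rho_*$, there is a smooth curve $\xi$ such that $x+\xi\in K$ and*

$$
|h(x+\xi)-h(x)|\le C\delta,\qquad |\xi|\le C\varepsilon_{n-1},\qquad |\xi^{(k)}|\le CM\quad(0\le k\le r+1). \tag{13}
$$

*On every subinterval of length $4\tau_n$, it satisfies*

$$
\max|\xi|\ge c\,\varepsilon_{n-1},\qquad \max|\dot\xi|\ge c\,\varepsilon_n. \tag{14}
$$

*Proof.* The construction starts from a perturbation of size $\varepsilon_{n-1}$. It then makes this perturbation successively less visible, on the scales $\tau_{n-1},\dots,\tau_1$.

*Step 1: coordinates.* Extend $x$ by $n\tau_n$ beyond each finite endpoint, using $u=0$. Each of the $n$ convolutions below consumes at most $\tau_n$ of this extension. All base points used lie within $C\tau_n$ of $K_0$, and all perturbations are $O(\varepsilon_{n-1})$.

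For a base point $x$, write

$$
Z_x^i(\xi)=\phi_i(x+\xi)-\phi_i(x),\qquad Z_x=(Z_x^0,\dots,Z_x^{n-1}).
$$

By the inverse function theorem and compactness, $Z_x$ is a diffeomorphism on a ball of fixed radius about zero. It and its inverse are smooth jointly in the base point and the argument, with uniform bounds. Since $g$ is constant,

$$
\frac{d}{d\theta}Z^i_{x+\theta g}(\xi)=Z^{i+1}_{x+\theta g}(\xi). \tag{15}
$$

For $0\le j\le n-1$, call $\xi$ *$j$-small at $x$* if

$$
|Z_x^i(\xi)|\le C\varepsilon_{\max(i,j)},\qquad 0\le i\le n-1.
$$

Such a $\xi$ is also $j$-small at $x+\theta g$ for $|\theta|\le\bar u\tau_j$, with a larger constant. For $i=n-1$, this follows from $|\xi|\le C\varepsilon_{n-1}$. For smaller $i$, it follows by downward induction from (15), because (1) gives $\tau_j\varepsilon_{\max(i+1,j)}\le\varepsilon_{\max(i,j)}$.

*Step 2: initial perturbation.* Fix a smooth kernel $\kappa$, supported in $(-1,1)$, with integral one and vanishing moments of orders $1,\dots,r$. Write $\kappa_\tau(t)=\tau^{-1}\kappa(t/\tau)$.

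Smooth curves $\xi_j$ will be constructed for $j=n-1,\dots,0$ so that

$$
\xi_j(t)\text{ is $j$-small at }x(t),\qquad |\xi_j^{(k)}|\le CM\quad(0\le k\le r+1). \tag{16}
$$

Start with

$$
\xi_{n-1}(t)=\varepsilon_{n-1}\sin(t/\tau_n)\,\big(\kappa_{\tau_n}*\nabla\phi_{n-1}(x(\cdot))\big)(t).
$$

Its $k$th derivative is $O(\varepsilon_{n-1}\tau_n^{-k})=O(M\tau_n^{r+1-k})$, so (16) holds. Since $x(\cdot)$ is Lipschitz, Taylor's formula gives

$$
Z^{n-1}_{x(t)}(\xi_{n-1}(t))=\varepsilon_{n-1}\big(|\nabla\phi_{n-1}(x(t))|^2\sin(t/\tau_n)+O(\tau_n)\big). \tag{17}
$$

*Step 3: correction.* Suppose that $\xi_j$ satisfies (16), with $j\ge1$. Let $\Pi_x$ set the first $j$ coordinates to zero:

$$
\Pi_x(\xi)=Z_x^{-1}\big(0,\dots,0,Z_x^j(\xi),\dots,Z_x^{n-1}(\xi)\big).
$$

The curve $F(t)=\Pi_{x(t)}(\xi_j(t))$ does not change the output at all, but it is only Lipschitz. To compare it with a smooth curve near a time $t_0$, freeze the contribution of the input:

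$$
\bar x(t)=x(t_0)+(t-t_0)\bar d,\qquad H(t)=\Pi_{\bar x(t)}(\xi_j(t)),\qquad |t-t_0|\le\tau_j .
$$

Since $\Pi_x(0)=0$ for every $x$, the chain rule and (16) give $|H^{(k)}|\le CM$ for $k\le r+1$. The key estimate is

$$
|F(t)-H(t)|\le C\tau_j\varepsilon_j=CM\tau_j^{r+1}. \tag{18}
$$

To prove it, fix $t$ and omit it from the notation. Then $\bar x=x+\theta g$ with $|\theta|\le\bar u\tau_j$. Also $|F-\xi_j|\le C\varepsilon_j$, and $F$ is $j$-small at $x$. By Step 1, $F$ is $j$-small on the whole segment from $x$ to $\bar x$.

- Let $i<j$. Then $Z_x^i(F)=0$, and $Z^{i+1}(F)=O(\varepsilon_j)$ on the segment. By (15), $Z^i_{\bar x}(F)=O(\tau_j\varepsilon_j)$, while $Z^i_{\bar x}(H)=0$.
- Let $i\ge j$. The difference $Z^i(F)-Z^i(\xi_j)$ vanishes at $x$. By (15), its derivative along the segment is $O(|F-\xi_j|)=O(\varepsilon_j)$. It is therefore $O(\tau_j\varepsilon_j)$ at $\bar x$, where $Z^i_{\bar x}(\xi_j)=Z^i_{\bar x}(H)$.

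Thus $|Z_{\bar x}(F)-Z_{\bar x}(H)|\le C\tau_j\varepsilon_j$, which proves (18).

*Step 4: smoothing.* Put $\xi_{j-1}=\kappa_{\tau_j}*F$. For $k\le r+1$, (18) gives

$$
\xi_{j-1}^{(k)}(t_0)=\big(\kappa_{\tau_j}*H^{(k)}\big)(t_0)+\big(\kappa_{\tau_j}^{(k)}*(F-H)\big)(t_0)=O(M).
$$

The moment conditions, (18) and $F(t_0)=H(t_0)$ also give

$$
|\xi_{j-1}(t_0)-F(t_0)|\le CM\tau_j^{r+1}=C\varepsilon_{j-1}.
$$

Consequently, the coordinates $Z^i$ of $\xi_{j-1}$ are $O(\varepsilon_{j-1})$ for $i<j$. For $i\ge j$, they differ from those of $\xi_j$ by $O(\varepsilon_{j-1})$. Since $t_0$ was arbitrary, (16) holds for $j-1$.

*Step 5: conclusion.* Take $\xi=\xi_0$. Then (16) gives (13), and $x+\xi\in K$ for small $\rho$.

Each correction changes $Z^{n-1}$ by $O(\tau_n\varepsilon_{n-1})$, so (17) also holds for $\xi$. All other coordinates of $\xi$ are $O(\tau_n\varepsilon_{n-1})$. Since $|\nabla\phi_{n-1}|\ge c$, it follows that $|\xi|\ge c\varepsilon_{n-1}$ where $|\sin(t/\tau_n)|=1$, and $|\xi|\le C\tau_n\varepsilon_{n-1}$ where the sine vanishes. Every interval of length $4\tau_n$ contains times of both kinds. The mean value inequality and $\varepsilon_{n-1}/\tau_n=\varepsilon_n$ give (14). ∎

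**Remark 1.** Replacing $(M,\delta)$ by $(\lambda M,\lambda\delta)$, with $0<\lambda\le1$, leaves $\rho$ unchanged. It multiplies all the bounds in (13) and (14) by $\lambda$. For a small fixed $\lambda$ and $\bar d=0$, the curves $x$ and $x+\xi$ therefore both satisfy Conditions 1 and 2, with the same measured output. No estimator can be more accurate on both than half their separation.

## V. Results for Flow Batteries

### A. Estimation from a Noisy Voltage

For the battery, the observer is completed by

$$
\dot{\hat x}_{\rm res}=b(\hat x-\hat x_{\rm res}),\qquad \hat J=a(\hat x_{\rm res}-\hat x+gp)-\hat d. \tag{19}
$$

Call a solution of (2) *admissible* if it satisfies Condition 4, has $x(t)\in K$ for all $t\ge0$, and is measured with voltage error at most $\delta$. By Lemma 2(a), parts (a) and (b) below apply to the Nernst voltage (3), with any stoichiometry, whenever the products and the reactants keep a fixed strict order on $K$.

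**Theorem 3.** *Let $\rho\le\rho_*$.*

*(a) Under Condition 3, the current (7) and the observer (8), (9), (19) give, for every admissible solution,*

$$
\limsup_{t\to\infty}\big(|\hat x-x|+|\hat x_{\rm res}-x_{\rm res}|\big)\le C\varepsilon_{n-1},\qquad \limsup_{t\to\infty}|\hat J-J|\le C\varepsilon_n .
$$

*(b) Under Condition 3, let any deterministic rule choose a current $|I|\le\bar I$ causally from the measured voltage. Suppose it keeps some solution with $J=0$, $w=V_R=0$ and $x_{\rm res}(0)=x(0)$ in a fixed compact subset $K_0$ of the interior of $K$. Then every estimator satisfies*

$$
\sup\,\limsup_{t\to\infty}|\hat x-x|\ge c\,\varepsilon_{n-1},\qquad \sup\,\limsup_{t\to\infty}|\hat J-J|\ge c\,\varepsilon_n,
$$

*where the suprema run over admissible solutions and measurement errors.*

*(c) Let $h$ be given by (3) with all $|\nu_j|$ equal, and let $K\subset(0,\infty)^n$ be any compact set. With the current (7), the observer in the coordinates $\sigma$ estimates $\sigma(x)$ with ultimate error $C\varepsilon_{n-1}$. The total fluxes of the products and of the reactants are estimated with ultimate error $C\varepsilon_n$.*

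*Proof.* (a) By Lemma 1, Theorem 1 applies with $(CM,C\delta)$ in place of $(M,\delta)$, and hence with the same $\rho$. The reservoir error is a stable first-order filter of $\hat x-x$. The flux bound follows by comparing (19) with (5).

(b) For the reference solution, (5) gives $d=0$ and a bounded $u$. Take $\xi$ from Theorem 2, scaled as in Remark 1. Define

$$
\dot\xi_{\rm res}=b(\xi-\xi_{\rm res}),\qquad \xi_{\rm res}(0)=\xi(0),\qquad J'=a(\xi_{\rm res}-\xi)-\dot\xi. \tag{20}
$$

Then $(x+\xi,\,x_{\rm res}+\xi_{\rm res})$ solves (2) with the same current and with flux $J'$. For a small fixed $\lambda$, the function $J'(t)$ and its first $r$ derivatives are bounded by $M$. The measurement error $w'=h(x)-h(x+\xi)$ is bounded by $\delta$.

With $V_R=0$, the two solutions produce the same measured voltage. The rule therefore generates the same current for both, and the estimator returns the same values. Finally,

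$$
|J'|\ge|\dot\xi|-C\varepsilon_{n-1}=|\dot\xi|-C\tau_n\varepsilon_n .
$$

Both bounds now follow from (14) and the triangle inequality.

(c) Property 1 gives $\|D\sigma(x)d\|_r\le CM$, so Lemma 2(b) and Theorem 1 apply. Up to sign, the sum of the products and the sum of the reactants are components of $\sigma$. The corresponding components of the drift are the sums of the $d_j$. Equations (2), (5) and (19) are linear, so they can be summed over either group. ∎

**Remark 2.** For the model of [5], $n=1$, and the optimal flux error is $M^{1/(r+1)}\delta^{r/(r+1)}$, the familiar rate of numerical differentiation [14]. For four species and $r=1$, the concentration and flux exponents are $1/8$ and $1/16$. Both tend to one as $r$ grows. For two products and two reactants, part (c) also gives the sorted reactor concentrations within $C\varepsilon_3^{1/2}$, even at a balanced state, since they are obtained as roots of two quadratics. This last order is not claimed to be optimal.

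**Remark 3.** On a finite horizon, the lower bounds do not need time-varying crossover laws. Let $n\ge2$, let the flow be constant, and fix $M$ and $T<\infty$. Choose a small $\bar d\ne0$ orthogonal to $g$. The reference solution with $J=-(1+a/b)\bar d$ and $x_{\rm res}(0)-x(0)=-\bar d/b$ has $d=\bar d$. Suppose it stays in $K_0$.

For small $\lambda$, the scalar $\bar d^\top(x+\xi)$ has derivative at least $|\bar d|^2/2$, and bounded derivatives up to order $r+1$. Time is therefore a $C^r$ function of this scalar, with bounds independent of $\delta$. The flux perturbation (20) then extends to a function of the state alone, with $C^r$ norm $O(\lambda)$. Hence the lower bounds of Theorem 3(b) hold for the maximal errors on $[T/2,T)$ among time-invariant laws $f(x)$, with constants depending on $M$ and $T$.

### B. Exact Reconstruction with Two Pumps

Consider now four species with equal $|\nu_j|$, one product and one reactant on each side of the cell. With identical flows on both sides, exchanging the two products leaves the voltage unchanged. The voltage then cannot say which side holds which concentration.

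This ambiguity can be removed without a reference electrode. Let the two sides have flow rates $Q_-$ and $Q_+$, so that the rates $a_j,b_j$ in (2) are proportional to the flow on the side of species $j$. Call the bounded signals $I,Q_-,Q_+$ *jointly rough* if a relation

$$
\beta_0+\beta_1I+\beta_2Q_-+\beta_3Q_+=0,
$$

holding almost everywhere on an interval with Lipschitz coefficients, forces all the $\beta_i$ to vanish there.

Such signals exist. Let $I$ be the indicator of a set which, like its complement, has positive measure in every interval. Let $Q_\pm$ be a large constant plus $W_{\alpha_\pm}$, with $\alpha_-<\alpha_+$. If $\beta_1\ne0$ somewhere, then $I$ agrees almost everywhere with a continuous function nearby, which is impossible. Next, $\beta_2\ne0$ would make $Q_-$ locally $\alpha_+$-Hölder, and then $\beta_3\ne0$ would make $Q_+$ locally Lipschitz. This current also vanishes on a dense set, so $V_{\rm out}$ determines $h(x)$ by continuity.

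**Theorem 4.** *Consider solutions of the four-species battery with positive concentrations and fluxes that are Lipschitz in time.*

*(a) If $I,Q_-,Q_+$ are jointly rough, then $h(x)$ on any open interval determines $x$, $x_{\rm res}$ and $J$ on that interval.*

*(b) If $I$ is Lipschitz, and in particular during self-discharge, then $h(x)$ does not determine $x$, whatever the flow rates.*

*Proof.* (a) Let two solutions, the second marked by primes, have the same $h(x)$. If $\phi_i(x)\equiv\phi_i(x')$, differentiation gives a relation of the above form, in which the coefficient of $I$ is $\phi_{i+1}(x)-\phi_{i+1}(x')$. Induction gives $\mathcal O(x)=\mathcal O(x')$. By Lemma 2(b), the unordered pairs of products agree, and so do those of reactants.

Suppose that $x_j\ne x_j'$ at some time, and hence on a subinterval. There $x_j=x_k'$, where $k$ is the species of the same kind on the other side. Differentiation gives

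$$
a_j(x_{{\rm res},j}-x_j)-J_j=a_k(x'_{{\rm res},k}-x_k')-J_k'.
$$

The rates $a_j$ and $a_k$ belong to different pumps, so joint roughness forces $x_{{\rm res},j}=x_j$. By (2), this common value is constant, and therefore $g_jI=J_j$. This contradicts joint roughness, so $x=x'$.

Subtracting the equations for $x_j$ now gives $a_j(x_{{\rm res},j}-x'_{{\rm res},j})=J_j-J_j'$. By joint roughness, both differences vanish.

(b) Choose constants $k_j>0$, not all equal to one, with $\sum_j\nu_j\ln k_j=0$. Then

$$
x_j'=k_jx_j,\qquad x'_{{\rm res},j}=k_jx_{{\rm res},j},\qquad J_j'=k_jJ_j+(1-k_j)g_jI
$$

is another solution with Lipschitz fluxes, and $h(x')=h(x)$. ∎

## VI. Concluding Remarks

In the lumped model studied here, the number of voltage sensors does not limit the number of unknown crossover fluxes that can be estimated. Each additional flux instead multiplies the noise exponent by $r/(r+1)$. Under the stated conditions, a multiscale observer attains this law, and no deterministic bounded current improves it in the worst case.

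The estimates assume a known open-circuit voltage function, perfect mixing and an overpotential that vanishes at rest. The constants have not been optimized, and the design has not been tested experimentally. The optimal rates under random noise, under rapid pump modulation, and for time-invariant laws observed over an unlimited horizon are not determined here.
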